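\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hy}[1]{\mathbf{H}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Optimal Control with Degenerate Diffusion in Nonsmooth Domains:
A Corner Condition for the Inhomogeneous Neumann Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

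\begin{document}
\maketitle

\begin{abstract}
We consider the discounted control of a normally reflected diffusion with Lipschitz, control-dependent and possibly degenerate coefficients, and with continuous running and boundary costs. The domain is compact, has pointed normal cones, and satisfies an Osgood weakening of the exterior sphere condition; every convex body qualifies. At each boundary point the dispersion determines a face of the normal cone. If the boundary cost is a linear function of the unit normal on this face, we prove that the value function is the unique viscosity solution of the Hamilton--Jacobi--Bellman equation with inhomogeneous Neumann condition. The requirement is void wherever the normal is unique or the noise is nondegenerate for all controls. On convex polytopes with state-independent dispersion, comparison holds for all drifts, costs and discounts if and only if all these faces have dimension at most one. The Osgood condition cannot be relaxed within the class of concave moduli.
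\end{abstract}

\noindent\textbf{Keywords:} Stochastic Optimal Control, Viscosity Solutions, Neumann Boundary Condition, Nonsmooth Domains, Degenerate Diffusions, Boundary Local Time.

\section{Introduction}

A controlled diffusion can be kept in a prescribed set by reflection, at a price $h$ per unit of push. The price appears as the Neumann datum of the Hamilton--Jacobi--Bellman (HJB) equation. Constraint sets given by several inequalities, such as boxes, simplices and sets of covariance matrices, have edges and corners. The direction of the push is not unique there, and a degenerate diffusion may receive all of its push at such points.

Calixto, Freitas Paulo da Costa and Valle \cite{CCV} studied this problem on a compact $C^2$ domain, with degenerate and control-dependent dispersion. Their main theorem identifies the value function with the unique viscosity solution of the HJB equation. It assumes a convex control set, a Lipschitz running cost, and a uniform convexity hypothesis that produces Lipschitz minimizers of the Hamiltonian. Related results in smooth domains include \cite{Lions,LiTang}. The comparison theorem used in \cite{CCV} is that of Crandall, Ishii and Lions \cite[Section 7]{CIL}, which needs a $C^1$ boundary and a uniform exterior sphere condition.

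For nonsmooth domains, the reflected equation was solved by Tanaka \cite{Tanaka}, Lions and Sznitman \cite{LS}, and Saisho \cite{Saisho}. The work closest to ours is that of Ren and Wu \cite{RenWu}, who prove existence and comparison for HJB equations under exterior sphere and interior cone conditions. Their boundary condition is homogeneous, as is the one treated on nonsmooth convex sets in \cite{BGJ}. Dupuis and Ishii treat Lipschitz domains with one smooth oblique direction \cite{DI90} and piecewise smooth domains with one direction for each face \cite{DI91}. Nonlinear conditions on the faces of an orthant or a quadrant are studied in \cite{BISW,IK}. These results do not cover a nonzero normal derivative on a general convex body.

There is a real obstruction. On a square, with $h\equiv1$ and constant noise along the diagonal, the HJB equation has a smooth viscosity solution that is not the value function (\S\ref{ex:square}). An extension of the theorem of \cite{CCV} must therefore take into account how the noise meets the corners.

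We attach to each boundary point $x$ a face $N^*(x)$ of the normal cone, computed from the matrices $\sigma(x,u)$, and show that reflection uses only normals in $N^*(x)$. Our main result (Theorems \ref{tm:existence} and \ref{tm:comparison}) is that the value function is the unique viscosity solution whenever the boundary cost is linear in the unit normal on each of these faces. It holds for Lipschitz coefficients, continuous costs and any compact control set. The domain must have pointed normal cones and satisfy a one-sided Osgood condition; its corners may be dense in the boundary. In the setting of \cite{CCV} all our hypotheses hold, so their theorem follows, without its convexity assumptions. The result also covers $C^1$ domains with no exterior sphere, provided the Osgood condition holds, and it covers every continuous boundary cost on every convex body, provided the noise is nondegenerate at the corners for all controls. On convex polytopes with state-independent dispersion, it leads to a necessary and sufficient condition for comparison to hold for all remaining data (Theorem \ref{tm:polytope}).

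The main step is Theorem \ref{tm:measures}, on the structure of boundary occupation measures. Its antecedent is the boundary property of Reiman and Williams \cite{RW}, by which a nondegenerate semimartingale reflected Brownian motion in an orthant receives no push where faces meet; see also \cite{KR}. For degenerate noise, the exceptions resemble Walsh's diffusion on rays \cite{Walsh}. The proof uses tangent measures \cite{Preiss}, in the spirit of the blow-up analysis of measures under a differential constraint in \cite{DR}. We then obtain test functions from the duality between occupation measures and smooth subsolutions, an idea found in Fleming and Vermes \cite{FV}. The dynamic programming and doubling arguments that follow are classical.

Section \S\ref{sec:control} formulates the problem and solves the state equation. Subsection \S\ref{sub:corners} contains the analysis of corners. We prove continuity of the value function in Subsection \S\ref{sub:continuity}, the dynamic programming principle in Subsection \S\ref{sub:dpp}, and the main result in Subsection \S\ref{sub:viscosity}. The examples of Subsection \S\ref{sub:examples} show in which sense the hypotheses are sharp.

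\section{Stochastic Optimal Control with Nonsmooth State Constraints}
\label{sec:control}

Let $W$ be the coordinate Brownian motion on $d_W$-dimensional Wiener space, with its augmented filtration $(\mathcal F_t)_{t\ge0}$. Let $\U$ be a compact metric space and $\mathcal U$ the set of progressively measurable $\U$-valued processes.

Fix a nonempty compact set $\X\subset\R^d$. For $x\in\X$, the normal and tangent cones are the closed convex cones
\begin{align*}
N(x)&:=\{n\in\R^d:\ \ip{n}{y-x}\le o(|y-x|)\text{ as }\X\ni y\to x\},\\
T(x)&:=\{\xi\in\R^d:\ \ip{\xi}{n}\le0\text{ for all }n\in N(x)\}.
\end{align*}
We write $\cN:=\{(x,n):x\in\X,\ n\in N(x),\ |n|=1\}$, and call $x$ a \emph{corner} if $\dim N(x)\ge2$. Our hypothesis on the domain is the following.

\begin{itemize}
\item[$\Hy0$] No cone $N(x)$ contains a line. There is a continuous nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, $\omega(r)\ge r$ and $\int_0^1dr/\omega(r)=\infty$, such that
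\begin{equation}\label{eq:osgood}
\ip{n}{y-x}\le|y-x|\,\omega(|y-x|)\qquad\text{for all }(x,n)\in\cN,\ y\in\X.
\end{equation}
\end{itemize}

\begin{remark}
Compact $C^2$ domains, compact convex sets with nonempty interior, and compact Lipschitz domains of positive reach satisfy $\Hy0$ with $\omega(r)=Cr$. The modulus $Cr\log(e+1/r)$ admits $C^1$ domains given near the origin by $x_2\ge-x_1^2\log(1/|x_1|)$. These have no exterior sphere at the origin.
\end{remark}

For $x\in\X$ and $u\in\mathcal U$, the state equation is
\begin{equation}\label{eq:sde}
dX_x(t)=\mu(X_x(t),u(t))\,dt+\sigma(X_x(t),u(t))\,dW(t)-dk_x(t),\qquad X_x(0)=x.
\end{equation}
A solution is a pair of continuous adapted processes such that:
\begin{itemize}
\item $X_x$ takes values in $\X$;
\item $k_x(0)=0$, and $k_x$ has finite total variation $l_x(t)$ on each interval $[0,t]$;
\item $dk_x=n_x\,dl_x$, where $(X_x(t),n_x(t))\in\cN$ for $dl_x$-almost every $t$.
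\end{itemize}
The coefficients and the costs satisfy the following hypotheses.
\begin{itemize}
\item[$\Hy1$] The functions $\mu$ and $\sigma$ are bounded and continuous on $\R^d\times\U$, and Lipschitz in $x$ uniformly in $u$.
\item[$\Hy2$] The running cost $L:\X\times\U\to\R$ is continuous.
\item[$\Hy3$] The boundary cost $h:\cN\to\R$ is continuous.
\end{itemize}
The case $h=h(x)$ is that of \cite{CCV}. Dependence on $n$ allows, for example, different prices on adjacent faces of a polytope. Hypotheses $\Hy0$--$\Hy3$ are in force unless we say otherwise. For $\beta>0$ we set
\[
I_x^u(t):=\int_0^te^{-\beta s}\Big(L(X_x(s),u(s))\,ds+h(X_x(s),n_x(s))\,dl_x(s)\Big),\qquad
J_x^\beta(u):=\E\big[I^u_x(\infty)\big].
\]

Write $a:=\sigma\sigma^\top$ and $\cL^uf:=\ip{\mu(\cdot,u)}{Df}+\frac12\Tr(a(\cdot,u)D^2f)$. For functions of $(x,y)\in\R^{2d}$, write
\[
\mathcal G^u\Psi:=\ip{\mu(x,u)}{D_x\Psi}+\ip{\mu(y,u)}{D_y\Psi}+\tfrac12\Tr(\Sigma\Sigma^\top D^2\Psi),\qquad
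\Sigma:=\begin{pmatrix}\sigma(x,u)\\ \sigma(y,u)\end{pmatrix}.
\]
A function of class $C^2$ near $\X$ is extended to $\R^d$ by a cutoff without further comment. The first lemma supplies substitutes for a defining function of the domain and for the penalty $|x-y|^2$. The latter comes from Osgood's uniqueness argument for ordinary differential equations.

\begin{lemma}\label{lm:aux}
\begin{enumerate}
\item[(a)] The set $\cN$ is compact, and $N(x)\ne\{0\}$ if and only if $x\in\partial\X$.
\item[(b)] There is $\phi\in C_c^2(\R^d)$ with $\ip{n}{D\phi(x)}\ge1$ on $\cN$.
\item[(c)] There are $C^2$ functions $\Theta_j(z)=\vartheta_j(|z|)$, $j\ge1$, where $\vartheta_j$ is nondecreasing, $\vartheta_j=0$ on $[0,1/j]$, and $\vartheta_j(r)\to\infty$ as $j\to\infty$ for every $r>0$, such that
\begin{gather}
\ip{n}{D\Theta_j(x-y)}\ge-1\qquad\text{for }(x,n)\in\cN,\ y\in\X,\label{eq:theta_boundary}\\
\big|\mathcal G^u[\Theta_j(x-y)]\big|+\big|(\sigma(x,u)-\sigma(y,u))^\top D\Theta_j(x-y)\big|\le C\qquad\text{on }\R^{2d}\times\U,\label{eq:theta_interior}
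\end{gather}
with $C$ independent of $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Inequality \eqref{eq:osgood} passes to limits and implies $n\in N(x)$, so $\cN$ is closed. If $z\notin\X$ and $x$ is a nearest point of $\X$, then $z-x\in N(x)$. Letting $z$ tend to a boundary point gives a unit normal there. At interior points $N(x)=\{0\}$.

(b) Let $x_0\in\partial\X$. The convex hull of the unit vectors of $N(x_0)$ is compact, and it misses $0$ because $N(x_0)$ contains no line. A multiple $e\in N(x_0)$ of its element of least norm satisfies $\ip en\ge4$ for all these unit vectors. By (a), we can choose $r>0$ such that $|e|\omega(r)\le1/4$ and $\ip en\ge3$ whenever $(x,n)\in\cN$ and $|x-x_0|\le r$. Put
\[
s(x):=r/2+\ip{e}{x-x_0}-|x-x_0|^2/r .
\]
By \eqref{eq:osgood}, $s<0$ on $\X\cap\partial B(x_0,r)$. Hence $s_+^3\mathbf 1_{B(x_0,r)}$ is $C^2$ near $\X$. Since $\ip n{Ds}\ge1$ in the ball, the normal derivatives of this function are nonnegative on $\cN$ and positive near $x_0$. Take for $\phi$ a large multiple of a finite sum of such functions.

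(c) Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. Define $\vartheta_j(0)=0$ and
\[
\vartheta_j'(r):=\frac{\zeta(jr)}r\int_r^{2r}\frac{ds}{\omega(s)}.
\]
For $r\ge2/j$ we have $\vartheta_j'(r)\ge1/\omega(2r)$, which gives the divergence. The bound $\vartheta_j'\le1/\omega$ and \eqref{eq:osgood} give \eqref{eq:theta_boundary}. Finally $r\vartheta_j'+r^2|\vartheta_j''|\le C$, so $|z||D\Theta_j|+|z|^2|D^2\Theta_j|\le C$. With $\Hy1$ this gives \eqref{eq:theta_interior}.
\end{proof}

\begin{lemma}\label{lm:sde}
Equation \eqref{eq:sde} has a unique solution. There is $C$, independent of $x$, $u$ and $t$, such that $\E[l_x(t)^2]\le C(1+t)^2$. For every $t$,
\begin{equation}\label{eq:stability}
\sup_{u\in\mathcal U}\E\Big[\sup_{s\le t}\big(|X_x(s)-X_y(s)|^2+|k_x(s)-k_y(s)|^2\big)\Big]\longrightarrow0\qquad\text{as }|x-y|\to0.
\end{equation}
\end{lemma}

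\begin{proof}
\emph{Step 1 (Estimates and uniqueness).} It\^o's formula for $\phi(X_x)$ bounds $l_x(t)$ by $C(1+t)$ plus a stochastic integral with bounded integrand. This gives the moment bound. By \eqref{eq:theta_boundary}, \eqref{eq:theta_interior} and the evenness of $\Theta_j$,
\[
d\Theta_j(X_x-X_y)\le C\,dt+dl_x+dl_y+\ip{Z_j}{dW},\qquad|Z_j|\le C.
\]
If $|x-y|\le1/j$, it follows that $\E\sup_{s\le t}\Theta_j(X_x-X_y)\le C_t$, with $C_t$ independent of $j$ and $u$. Thus
\[
\mathbb P\Big(\sup_{s\le t}|X_x(s)-X_y(s)|\ge\delta\Big)\le C_t/\vartheta_j(\delta).
\]
Letting $j\to\infty$ proves uniqueness. Since $\X$ is bounded, it also proves \eqref{eq:stability} for $X$. The assertion for $k$ then follows from \eqref{eq:sde} and Doob's inequality.

\emph{Step 2 (Approximation).} For $\eta>0$, let $X^\eta$ start at $x$ and follow the unreflected equation. Whenever its distance to $\X$ reaches $\eta$, move it to a nearest point of $\X$, chosen in a Borel way. At the $i$th such time $t_i$, it jumps from $x_i+\eta n_i$ to $x_i$, where $(x_i,n_i)\in\cN$. The times $t_i$ do not accumulate, because the continuous process $\int\mu\,ds+\int\sigma\,dW$ moves by at least $\eta$ between two of them. Put $k^\eta(t):=\eta\sum_{t_i\le t}n_i$ and $l^\eta(t):=\eta\,\#\{i:t_i\le t\}$.

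For small $\eta$, each jump lowers $\phi(X^\eta)$ by at least $\eta/2$, so $\E\,l^\eta(t)\le C(1+t)$. By Taylor's formula and \eqref{eq:theta_boundary}, a jump of $X^\eta$ raises $\Theta_j(X^\eta-X^{\eta'})$ by at most $\eta(1+C_j(\eta+\eta'))$. The symmetric bound holds for jumps of $X^{\eta'}$, and simultaneous jumps can be performed one after the other. As in Step 1,
\[
\limsup_{\eta,\eta'\to0}\E\sup_{s\le t}\Theta_j\big(X^\eta(s)-X^{\eta'}(s)\big)\le C_t\qquad\text{for every }j.
\]
Hence $X^\eta$, and then $k^\eta$, converge locally uniformly in probability. The limits $X$ and $k$ are continuous and adapted, $X$ lies in $\X$, and the identity \eqref{eq:sde} holds.

\emph{Step 3 (Direction of the push).} Pass to an almost surely convergent subsequence and fix $t$. By Fatou's lemma, almost every path has a further subsequence along which $l^\eta(t)$ is bounded. We may then assume that $\eta\sum_{t_i\le t}\delta_{(t_i,x_i,n_i)}$ converges weakly to a finite measure $\Lambda$ on $[0,t]\times\cN$. This measure is carried by $\{(s,x,n):x=X(s)\}$, and $dk(s)=\int_{\cN}n\,\Lambda(ds,dx,dn)$. So $k$ has finite variation. Since $N(X(s))$ is a closed convex cone, it contains the density of $dk$ with respect to that variation.
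\end{proof}

In particular $\E\int_t^\infty e^{-\beta s}dl_x(s)\le\beta\int_t^\infty e^{-\beta s}\E\,l_x(s)\,ds$ is finite and tends to $0$ as $t\to\infty$, uniformly in $x$ and $u$. Therefore $J^\beta_x(u)$ is well defined and bounded. For $f\in C^2(\R^d)$ and a stopping time $\tau\le\infty$, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
f(x)=\E\Big[e^{-\beta\tau}f(X_x(\tau))+\int_0^\tau e^{-\beta s}\Big((\beta f-\cL^{u(s)}f)(X_x)\,ds+\ip{n_x}{Df(X_x)}\,dl_x\Big)\Big].
\end{equation}
Here and below, terms with the factor $e^{-\beta\tau}$ vanish on $\{\tau=\infty\}$.

\subsection{Reflection at the Corners}
\label{sub:corners}

For $x\in\partial\X$, let $V(x)$ be the linear span of $N(x)$ and $P_x$ the orthogonal projection onto $V(x)$. The matrix $P_xa(x,u)P_x$ is the covariance of the noise in the normal directions. We record the cases in which this noise acts along a single ray of the tangent cone, or vanishes:
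\[
R(x):=\big\{\xi\in T(x)\cap V(x):\ P_xa(x,u)P_x=\xi\xi^\top\text{ for some }u\in\U\big\}.
\]
Let $\cone R(x)$ be the set of nonnegative combinations of elements of $R(x)$, with $\cone\emptyset=\{0\}$.

\begin{definition}[Active face]
If $0\in R(x)$, set $N^*(x):=N(x)$. Otherwise set
\[
N^*(x):=\big\{n\in N(x):\ n+n'\in-\cone R(x)\text{ for some }n'\in N(x)\big\}.
\]
\end{definition}

In the second case, $N^*(x)$ is the smallest face of $N(x)$ containing $N(x)\cap(-\cone R(x))$. In both cases it is a face of a closed convex cone, hence closed. Our last hypothesis is the corner condition.

\begin{itemize}
\item[$\Hy*$] For every $x\in\partial\X$ there is $p_x\in\R^d$ such that $h(x,n)=\ip{p_x}{n}$ for all unit vectors $n\in N^*(x)$.
\end{itemize}

\begin{remark}\label{rm:cases}
No continuity or boundedness of $x\mapsto p_x$ is required. The condition holds at $x$ for every $h$ if $\dim N^*(x)\le1$. In particular it holds in each of these cases:
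\begin{itemize}
\item $x$ is not a corner, whatever the dispersion;
\item $P_x\sigma(x,u)$ has rank at least two for every $u$, since then $R(x)=\emptyset$ and $N^*(x)=\{0\}$.
\end{itemize}
If $h=h(x)$, then $\Hy*$ says exactly that $h(x)=0$ wherever $\dim N^*(x)\ge2$. To see this, test it on two distinct unit normals and on their normalized sum.
\end{remark}

By \eqref{eq:dynkin} with $\tau=\infty$, the discounted occupation measures of $(X_x,u)$ and $(X_x,n_x)$ satisfy an identity of the form \eqref{eq:balance} below. The next theorem, which does not use $\Hy*$, applies to every solution of that identity.

\begin{theorem}[Structure of boundary measures]\label{tm:measures}
Let $m$ and $\lambda$ be finite nonnegative measures on $\X\times\U$ and $\cN$, and let $\nu$ be a finite signed measure on $\X$. Suppose that
\begin{equation}\label{eq:balance}
\int\cL^uf(x)\,dm-\int\ip n{Df(x)}\,d\lambda=\int f\,d\nu\qquad\text{for all }f\in C^2(\R^d).
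\end{equation}
Disintegrate $\lambda(dx,dn)=\pi(dx)\lambda_x(dn)$, with probability measures $\lambda_x$. Then $\lambda_x$ is carried by $N^*(x)$ for $\pi$-almost every $x$.
\end{theorem}

\begin{proof}
Let $\bar n(x):=\int n\,\lambda_x(dn)\in N(x)$. It suffices to prove that
\begin{equation}\label{eq:barycenter}
-\bar n(x)\in\cone R(x)\qquad\text{for $\pi$-almost every $x$ with }0\notin R(x).
\end{equation}
Indeed, \eqref{eq:barycenter} gives $\int_En\,d\lambda_x\in N^*(x)$ for every Borel set $E$. Averaging over small balls shows that the support of $\lambda_x$ lies in $N^*(x)$.

\emph{Step 1 (Choice of the point).} We use the differentiation theorem for Radon measures \cite[Sections 1.6--1.7]{EG}. For a Radon measure $\pi'$ on $\R^d$, the ratio $\pi'(B(x,r))/\pi(B(x,r))$ has a finite limit at $\pi$-almost every $x$. Also, $\pi$-almost every $x$ is a Lebesgue point, with respect to $\pi$, of any given bounded Borel function.

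Apply this to $|\nu|$ and to Lebesgue measure, to $\bar n$, and to the lower semicontinuous functions $x\mapsto\dist(q,N(x))$ with $q\in\mathbb Q^d$. Fix a point at which all the conclusions hold and $0\notin R(x)$. Take it as the origin, and write $N,T,V,P,R,\bar n$ for the objects at this point. With $B_r$ the closed ball about $0$, we have for small $r$
\begin{equation}\label{eq:density}
r^d+|\nu|(B_r)\le C\pi(B_r),\qquad
\int_{B_r}\big(|\bar n(x)-\bar n|+\dist(q,N(x))\big)\,d\pi=o(\pi(B_r))\quad(q\in N).
\end{equation}
The passage from rational $q$ to all $q$ uses that the distance is $1$-Lipschitz in $q$. Note that every limit of points $x_j/r_j$, with $x_j\in\X$ and $r_j\to0$, lies in $T$, and that $P(T)=T\cap V$. Since $0\notin R$ and $\U$ is compact, $\Tr(Pa(x,u)P)$ is bounded below by a positive constant for all $u$ and all $x$ near $0$.

\emph{Step 2 (A bound on the interior mass).} We claim that there is $K_1\ge1$ such that, for small $r$,
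\begin{equation}\label{eq:mass}
m(B_r\times\U)\le Cr\,\pi(B_{K_1r}).
\end{equation}
A vector $e$ in the relative interior of $N$ has negative product with every nonzero element of $T\cap V$. Scale it so that $\ip e\xi\le-|P\xi|$ on $T$, and put
\[
s(\xi):=1+\ip e\xi+\tfrac18|P\xi|^2-2K^{-2}|\xi|^2,\qquad Q:=\{|P\xi|<2,\ |\xi|<K\}.
\]
Choose $K$ so large that $\Tr(a(x,u)D^2s)\ge c>0$ for all $u$ and all $x$ near $0$. On $T\cap\partial Q$ we have $s\le-1/2$. Hence, for small $r$, we have $s(x/r)<0$ on $\X\cap\partial(rQ)$, and
\[
f_r(x):=r\,s(x/r)_+^3\,\mathbf 1_{rQ}(x)
\]
is $C^2$ near $\X$. It satisfies $|f_r|\le Cr$ and $|Df_r|\le C$. On $\X\cap rQ$, for small $r$,
\[
\cL^uf_r\ge3s(x/r)_+^2\Big(\frac c{2r}-C\Big)\ge\frac cr\,s(x/r)_+^2 .
\]
Choose $\delta>0$ with $B_\delta\subset Q$ and $s\ge1/2$ on $B_\delta$. Then \eqref{eq:balance} and \eqref{eq:density} give $m(B_{\delta r}\times\U)\le Cr\pi(B_{Kr})$, which is \eqref{eq:mass}.

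\emph{Step 3 (Blow-up).} There are $r_j\to0$ with $\pi(B_{2K_1r_j})\le(2K_1)^{d+1}\pi(B_{r_j})$. Otherwise, iteration would contradict the bound $r^d\le C\pi(B_r)$. Let $\pi_j$ and $m_j$ be the images under $x\mapsto x/r_j$ of
\[
\frac{\pi}{\pi(B_{r_j})}\qquad\text{and}\qquad\frac{m}{r_j\pi(B_{r_j})},
\]
restricted to $B_2$ and $B_2\times\U$. Their masses are bounded, by the choice of $r_j$ and \eqref{eq:mass}. Along a subsequence they converge weakly to measures $\pi_\infty$ and $m_\infty$. We have $\pi_\infty(B_1)\ge1$, and $m_\infty$ is carried by $T\times\U$.

The measure $\pi_\infty$ is carried by $V^\perp$. To prove this, let $q\in N$ and $x\in\X$. Apply \eqref{eq:osgood} to $q$ at the origin, and to the projection of $q$ on $N(x)$ at $x$. This gives
\[
|\ip qx|\le|x|\big(|q|\,\omega(|x|)+\dist(q,N(x))\big).
\]
By \eqref{eq:density}, $\int|\ip qx|\,d\pi_j\to0$. The assertion follows because $N$ spans $V$.

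Now let $f\in C^2$ have compact support in the interior of $B_2$. Insert $r_jf(x/r_j)$ in \eqref{eq:balance} and divide by $\pi(B_{r_j})$. The terms containing $\mu$ and $\nu$ are $O(r_j)$. By \eqref{eq:density} and the continuity of $a$, the limit is
\begin{equation}\label{eq:limit}
\frac12\int\Tr\big(a(0,u)D^2f\big)\,dm_\infty=\int\ip{\bar n}{Df}\,d\pi_\infty.
\end{equation}

\emph{Step 4 (The noise is almost radial).} Fix a smooth $\zeta\ge0$, compactly supported in the interior of $B_2$ and equal to $1$ on $B_1$. Write
\[
\widetilde m:=\zeta m_\infty,\qquad c_0:=\int\zeta\,d\pi_\infty\ge1,\qquad y:=Px,\qquad A_u:=Pa(0,u)P.
\]
For $g\in C^2(V)$, take $f=\zeta(x)g(y)$ in \eqref{eq:limit}. Since $D\zeta=0$ where $\zeta=0$,
\begin{equation}\label{eq:reduced}
\Big|\frac12\int\Tr(A_uD^2g)\,d\widetilde m-c_0\ip{\bar n}{Dg(0)}\Big|\le C\sup_{|y|\le2}|g|+C\int_{\{\zeta>0\}}|Dg|\,dm_\infty .
\end{equation}
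For $y\ne0$ put $\theta:=y/|y|$ and $\Delta(\theta,u):=\Tr A_u-\ip{A_u\theta}{\theta}\ge0$. Apply \eqref{eq:reduced} to $\rho_\epsilon:=(|y|^2+\epsilon^2)^{1/2}$, for $0<\epsilon\le1$. We obtain
\[
\int\frac{|y|^2\Delta(\theta,u)+\epsilon^2\Tr A_u}{\rho_\epsilon^3}\,d\widetilde m\le C.
\]
The lower bound on $\Tr A_u$ and Fatou's lemma yield
\begin{equation}\label{eq:radial}
\widetilde m(|y|\le\epsilon)\le C\epsilon\quad\text{for all }\epsilon>0,\qquad\int\frac{\Delta(\theta,u)}{|y|}\,d\widetilde m<\infty.
\end{equation}
In particular $\widetilde m(y=0)=0$. Sum the first bound over dyadic annuli, and use the second with dominated convergence and $\epsilon/\rho_\epsilon^2\le1/|y|$. This gives
\begin{equation}\label{eq:weights}
\int\frac{\epsilon}{\rho_\epsilon^2}\,d\widetilde m\le C,\qquad
\lim_{\epsilon\to0}\int\frac{\epsilon}{\rho_\epsilon^2}\,\Delta(\theta,u)\,d\widetilde m=0.
\end{equation}

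\emph{Step 5 (Direction of the mean normal).} Let $q\in V$ satisfy $\ip q\xi\le0$ for all $\xi\in R$. Consider the compact set of pairs $(\theta,u)$ with $\theta\in T\cap V$ and $|\theta|=1$. If $\Delta(\theta,u)=0$, then $A_u=(\Tr A_u)\theta\theta^\top$, because $A_u$ is positive semidefinite. A positive multiple of $\theta$ then lies in $R$, so $\ip q\theta\le0$. By compactness, for each $\delta>0$ there is $C_\delta$ such that on the whole set
\begin{equation}\label{eq:compactness}
\big|A_u-(\Tr A_u)\theta\theta^\top\big|+\ip q\theta_+\le\delta+C_\delta\Delta(\theta,u).
\end{equation}
Take $g_\epsilon(y):=\epsilon\ip qy/\rho_\epsilon$. Then $Dg_\epsilon(0)=q$ and
\[
|g_\epsilon|\le C\epsilon,\qquad|Dg_\epsilon|\le\frac{C\epsilon}{\rho_\epsilon},\qquad|D^2g_\epsilon|\le\frac{C\epsilon}{\rho_\epsilon^2},\qquad
\ip{D^2g_\epsilon\,\theta}{\theta}=-\frac{3\epsilon^3|y|}{\rho_\epsilon^5}\ip q\theta.
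\]
By \eqref{eq:compactness}, $\widetilde m$-almost everywhere,
\[
\Tr(A_uD^2g_\epsilon)\ge-\frac{C\epsilon}{\rho_\epsilon^2}\big(\delta+C_\delta\Delta(\theta,u)\big),
\]
with $C$ independent of $\delta$. For $g=g_\epsilon$, the right side of \eqref{eq:reduced} tends to $0$ with $\epsilon$, because $\widetilde m(y=0)=0$. So \eqref{eq:weights} gives $c_0\ip{\bar n}q\ge-C\delta$ for every $\delta$, that is, $\ip{-\bar n}q\le0$.

By the bipolar theorem in $V$, the vector $-\bar n$ lies in the closure of $\cone R$. The set $R$ is compact, misses $0$, and lies in the cone $T\cap V$, which contains no line. Hence its convex hull misses $0$, and $\cone R$ is closed. This proves \eqref{eq:barycenter}.
\end{proof}

The next lemma is the only place where $\Hy*$ is used directly. It says that the boundary cost is linear in the normal, with a smooth coefficient, up to an error whose total price is small under every control.

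\begin{lemma}[Linearization of the boundary cost]\label{lm:linearization}
Assume $\Hy*$. For every $\epsilon>0$ there are $p\in C^2(\R^d;\R^d)$ and $\psi\in C^2(\R^d)$ such that
\[
|\psi|\le\epsilon\ \text{ on }\X,\qquad\cL^u\psi\le\epsilon\ \text{ on }\X\times\U,\qquad
\big|h(x,n)-\ip{p(x)}n\big|\le\ip n{D\psi(x)}\ \text{ on }\cN.
\]
\end{lemma}

\begin{proof}
It suffices to obtain the last inequality with an additional $\epsilon$ on the right: one then adds $\epsilon\phi$ to $\psi$ and renames $\epsilon$. Let $Y$ be the disjoint union of the five compact spaces $\X$, $\X$, $\X\times\U$, $\cN$, $\cN$. Each pair $(\psi,p)$ defines an element of $C(Y)$,
\[
G_{\psi,p}:=\Big(\psi,\ -\psi,\ \cL^u\psi,\ h-\ip pn-\ip n{D\psi},\ \ip pn-h-\ip n{D\psi}\Big).
\]
Suppose that the affine space of these elements misses the open convex set $\{G:\max G<\epsilon\}$. By the Hahn--Banach theorem, a nonzero measure on $Y$ separates the two sets. It is nonnegative, since the open set is stable under subtraction of nonnegative functions. After normalization it is a probability measure $(\nu_1,\nu_2,m,\lambda^1,\lambda^2)$ against which every $G_{\psi,p}$ has integral at least $\epsilon$.

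This integral is affine in $(\psi,p)$ and bounded below, so its linear part vanishes. Varying $\psi$ shows that \eqref{eq:balance} holds with $\lambda=\lambda^1+\lambda^2$ and $\nu=\nu_2-\nu_1$. Write $\lambda^1-\lambda^2=\gamma\lambda$, with $|\gamma|\le1$. Varying $p$, and then taking $(\psi,p)=0$, we find
\[
\int\gamma(x,n)\,n\,\lambda_x(dn)=0\quad\text{for $\pi$-almost every }x,\qquad\int\gamma h\,d\lambda\ge\epsilon.
\]
But Theorem \ref{tm:measures} and $\Hy*$ give, for $\pi$-almost every $x$,
\[
\int\gamma(x,n)h(x,n)\,\lambda_x(dn)=\Big\langle p_x,\int\gamma(x,n)\,n\,\lambda_x(dn)\Big\rangle=0.
\]
This is a contradiction.
\end{proof}

\subsection{Continuity of the Optimal Value Function}
\label{sub:continuity}

The optimal value function is
\[
v^\beta(x):=\inf_{u\in\mathcal U}J_x^\beta(u).
\]
Estimate \eqref{eq:stability} controls the push $k_x$, but not its variation $l_x$, which enters the cost. Lemma \ref{lm:linearization} closes this gap.

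\begin{theorem}[Continuity of the Optimal Value Function]\label{tm:continuity}
Assume $\Hy0$--$\Hy3$ and $\Hy*$. The family $(x\mapsto J^\beta_x(u))_{u\in\mathcal U}$ is uniformly equicontinuous. Consequently $v^\beta$ is continuous.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and take $p,\psi$ from Lemma \ref{lm:linearization}. By \eqref{eq:dynkin} with $f=\psi$ and $\tau=\infty$,
\[
\E\int_0^\infty e^{-\beta s}\big|h(X_x,n_x)-\ip{p(X_x)}{n_x}\big|\,dl_x\le(2+1/\beta)\epsilon
\]
for all $x$ and $u$. Put $Z_x(s):=e^{-\beta s}p(X_x(s))$. For $t$ large, $J^\beta_x(u)$ is therefore within $(3+1/\beta)\epsilon$ of
\[
\E\int_0^te^{-\beta s}L(X_x,u)\,ds+\E\int_0^t\ip{Z_x}{dk_x},
\]
uniformly in $x$ and $u$. The first term is uniformly equicontinuous, by \eqref{eq:stability} and the uniform continuity of $L$. For the second, integration by parts gives
\[
\int_0^t\ip{Z_x}{dk_x}-\int_0^t\ip{Z_y}{dk_y}
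=\int_0^t\ip{Z_x-Z_y}{dk_y}+\ip{Z_x(t)}{(k_x-k_y)(t)}-\int_0^t\ip{k_x-k_y}{dZ_x}.
\]
The process $Z_x$ is the sum of a stochastic integral with bounded integrand and a process whose variation on $[0,t]$ is at most $C(t+l_x(t))$. By the Cauchy--Schwarz inequality and Lemma \ref{lm:sde}, the expectation of the right side tends to $0$ with $|x-y|$, uniformly in $u$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The Dynamic Programming Principle}
\label{sub:dpp}

We use the usual conditioning argument, discussed in detail in \cite{CTT}. Up to a $dt\otimes\mathbb P$-null set, a control $u$ is a nonanticipating Borel functional of $W$. Freezing the Brownian path up to a fixed time $s$ turns $u(s+\cdot)$ into an admissible control $u^s$ for the Brownian motion $W(s+\cdot)-W(s)$. Approximate the stochastic integral in \eqref{eq:sde} by elementary integrals at a summable rate, and apply Fubini's theorem. For almost every frozen path, $(X_x(s+\cdot),k_x(s+\cdot)-k_x(s))$ then solves \eqref{eq:sde} with initial point $X_x(s)$ and control $u^s$. By the uniqueness in Lemma \ref{lm:sde}, this identifies its conditional law given $\mathcal F_s$, jointly with the control.

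Define
\[
M_x^u(t):=I_x^u(t)+e^{-\beta t}v^\beta(X_x(t)),\qquad0\le t\le\infty.
\]

\begin{theorem}[Dynamic Programming Principle]\label{tm:dpp}
Assume $\Hy0$--$\Hy3$ and $\Hy*$. For all $x\in\X$, $u\in\mathcal U$ and stopping times $\tau\le\infty$,
\begin{equation}\label{eq:dpp}
v^\beta(x)\le\E\big[M_x^u(\tau)\big]\le J_x^\beta(u).
\end{equation}
In particular, $v^\beta(x)=\inf_u\inf_\tau\E[M^u_x(\tau)]=\inf_u\sup_\tau\E[M^u_x(\tau)]$.
\end{theorem}

\begin{proof}
Fix $t<\infty$ and $\delta>0$. By Theorem \ref{tm:continuity}, there are a finite Borel partition $(E_i)$ of $\X$ and controls $u_i$ with $J_y^\beta(u_i)\le v^\beta(y)+\delta$ for $y\in E_i$. Let $\hat u$ follow $u$ up to time $t$ and then, on $\{X_x(t)\in E_i\}$, follow $u_i$ applied to the Brownian increments after $t$. This control is admissible. Conditioning on $\mathcal F_t$ gives
\[
v^\beta(x)\le J_x^\beta(\hat u)\le\E[M_x^u(t)]+\delta.
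\]
Thus $v^\beta(x)\le\E[M^u_x(t)]$ for all $x$, $u$ and $t$. Apply this to the point $X_x(s)$ and the control $u^s$. It gives $M_x^u(s)\le\E[M_x^u(s+t)\mid\mathcal F_s]$.

So $M_x^u$ is a continuous submartingale. It is dominated by the integrable variable $C+C\int_0^\infty e^{-\beta s}dl_x$, it starts at $v^\beta(x)$, and $\E[M_x^u(\infty)]=J^\beta_x(u)$. Optional stopping proves \eqref{eq:dpp}.
\end{proof}

\subsection{Viscosity Solutions for the HJB Equation with Neumann Boundary Condition}
\label{sub:viscosity}

For $r\in\R$, $q\in\R^d$ and a symmetric matrix $A$, let
\begin{align*}
F^\beta(x,r,q,A)&:=\beta r-\min_{u\in\U}\Big\{\ip{\mu(x,u)}q+\tfrac12\Tr\big(a(x,u)A\big)+L(x,u)\Big\},\\
\Gamma(x,n,q)&:=\ip nq-h(x,n).
\end{align*}
The boundary value problem is
\begin{equation}\label{eq:hjb}
F^\beta(x,v,Dv,D^2v)=0\ \text{ in }\operatorname{Int}\X,\qquad\Gamma(x,n,Dv)=0\ \text{ on }\cN.
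\end{equation}
We read the boundary condition in the relaxed sense. The definition is that of \cite[Section 7]{CIL} on smooth domains, and the stationary form of that of \cite{RenWu} when $h=0$.

\begin{definition}[Viscosity Solutions]
An upper semicontinuous $w:\X\to\R$ is a \emph{subsolution} of \eqref{eq:hjb} if, whenever $\varphi\in C^2(\R^d)$ and $w-\varphi$ has a local maximum relative to $\X$ at $x$,
\[
F^\beta(x,w(x),D\varphi(x),D^2\varphi(x))\le0\quad\text{or}\quad\Gamma(x,n,D\varphi(x))\le0\ \text{ for some unit }n\in N(x).
\]
A lower semicontinuous function is a \emph{supersolution} if the same holds at local minima, with both inequalities reversed. A \emph{solution} is a continuous function with both properties. We say that \emph{comparison holds} if every subsolution lies below every supersolution on $\X$.
\end{definition}

\begin{theorem}\label{tm:existence}
Assume $\Hy0$--$\Hy3$ and $\Hy*$. Then $v^\beta$ is a viscosity solution of \eqref{eq:hjb}.
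\end{theorem}

\begin{proof}[Proof: Viscosity Subsolution]
Suppose that $v^\beta-\varphi$ has a local maximum, equal to $0$, at $x_0$, and that both alternatives fail. By continuity and the compactness of $\cN$, there are a fixed $u\in\U$ and $c,\delta>0$ such that
\[
v^\beta\le\varphi,\qquad\beta\varphi-\cL^u\varphi\ge L(\cdot,u)+c,\qquad\ip n{D\varphi}\ge h
\]
at all points of $\X$ within distance $\delta$ of $x_0$, and for all unit normals there. Use the constant control $u$, and let $\tau:=\inf\{t:|X_{x_0}(t)-x_0|\ge\delta\}>0$. By \eqref{eq:dynkin} and \eqref{eq:dpp},
\[
\varphi(x_0)\ge\E[M^u_{x_0}(\tau)]+c\,\E\int_0^\tau e^{-\beta s}ds>v^\beta(x_0),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof: Viscosity Supersolution]
Suppose that $v^\beta-\varphi$ has a local minimum, equal to $0$, at $x_0$, and that both alternatives fail. Subtract $|x-x_0|^4$ from $\varphi$. There are then $c,\delta>0$ such that $\varphi\le v^\beta-c$ on $\X\cap\partial B(x_0,\delta)$ and
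\[
\beta\varphi-\cL^u\varphi\le L(\cdot,u)-\beta c,\qquad\ip n{D\varphi}\le h
\]
within distance $\delta$ of $x_0$, for all $u\in\U$ and all unit normals. For any $u\in\mathcal U$, with $\tau$ as above, \eqref{eq:dynkin} and \eqref{eq:dpp} give
\[
v^\beta(x_0)=\varphi(x_0)\le\E[M_{x_0}^u(\tau)]-c\,\E\Big[e^{-\beta\tau}+\beta\int_0^\tau e^{-\beta s}ds\Big]\le J^\beta_{x_0}(u)-c.
\]
Taking the infimum over $u$ gives a contradiction.
\end{proof}

For uniqueness we use the theorem on sums \cite[Theorem 3.2]{CIL}, which is valid on any locally compact set. Let $w$ and $-v$ be upper semicontinuous on $\X$, let $\Psi\in C^2(\R^{2d})$, and let $(x,y)$ maximize $w(x)-v(y)-\Psi(x,y)$ over $\X^2$. Then for each $\eta>0$ there are symmetric matrices $A,B$ with
\begin{equation}\label{eq:sums}
(D_x\Psi,A)\in\overline J^{2,+}_{\X}w(x),\quad(-D_y\Psi,B)\in\overline J^{2,-}_{\X}v(y),\quad
\begin{pmatrix}A&0\\0&-B\end{pmatrix}\le D^2\Psi+\eta(D^2\Psi)^2.
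\end{equation}
Here $\overline J^{2,\pm}_\X$ are the closed semijets relative to $\X$. The viscosity inequalities extend to them, because $F^\beta$ and $\Gamma$ are continuous and $\cN$ is compact.

\begin{theorem}[Comparison and uniqueness]\label{tm:comparison}
Assume $\Hy0$--$\Hy3$ and $\Hy*$. Then comparison holds for \eqref{eq:hjb}. In particular, $v^\beta$ is its unique viscosity solution.
\end{theorem}

\begin{proof}
Let $w$ be a subsolution and $v$ a supersolution. Fix $\epsilon>0$, take $p,\psi$ from Lemma \ref{lm:linearization}, and put $\chi:=\psi+2\epsilon\phi$. In this proof, $C$ does not depend on $\epsilon$ or $j$, and $o(1)$ refers to $j\to\infty$ with $\epsilon$ fixed. We have $|\chi|\le C\epsilon$ and $\cL^u\chi\le C\epsilon$ on $\X$. Let $(x_j,y_j)$ maximize $w(x)-v(y)-\Psi_j(x,y)$ over $\X^2$, where
\[
\Psi_j(x,y):=\epsilon\Theta_j(x-y)+\ip{p(x)}{x-y}+\chi(x)+\chi(y).
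\]
Comparison with the diagonal gives
\[
w(x_j)-v(y_j)\ge\max_\X(w-v)-C\epsilon+\epsilon\Theta_j(x_j-y_j)+\ip{p(x_j)}{x_j-y_j}.
\]
Thus $\Theta_j(x_j-y_j)$ is bounded, and so $|x_j-y_j|\to0$. It follows that
\begin{equation}\label{eq:max}
\max_\X(w-v)\le w(x_j)-v(y_j)+C\epsilon+o(1).
\end{equation}

By \eqref{eq:theta_boundary} and Lemma \ref{lm:linearization}, uniformly over unit vectors $n\in N(x_j)$ and $n'\in N(y_j)$,
\begin{align*}
\ip n{D_x\Psi_j}&\ge-\epsilon+\ip{p(x_j)}n+\ip n{D\psi(x_j)}+2\epsilon-o(1)\ge h(x_j,n)+\epsilon-o(1),\\
\ip{n'}{-D_y\Psi_j}&\le\epsilon+\ip{p(y_j)}{n'}-\ip{n'}{D\psi(y_j)}-2\epsilon+o(1)\le h(y_j,n')-\epsilon+o(1).
\end{align*}
For large $j$, the boundary alternative is therefore excluded at both points. With $A,B$ from \eqref{eq:sums},
\[
F^\beta(x_j,w(x_j),D_x\Psi_j,A)\le0\le F^\beta(y_j,v(y_j),-D_y\Psi_j,B).
\]
Subtract these inequalities, take the trace of the matrix inequality in \eqref{eq:sums} against $\Sigma\Sigma^\top$, and let $\eta\to0$. We get
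\[
\beta\big(w(x_j)-v(y_j)\big)\le\max_{u\in\U}\Big\{\mathcal G^u\Psi_j(x_j,y_j)+L(x_j,u)-L(y_j,u)\Big\}.
\]
The terms of $\Psi_j$ containing $\Theta_j$ and $\chi$ contribute at most $C\epsilon$, by \eqref{eq:theta_interior} and the bound on $\cL^u\chi$. The remaining term contributes
\[
\ip{\cL^up(x)}{x-y}+\ip{p(x)}{\mu(x,u)-\mu(y,u)}+\Tr\big(Dp(x)\sigma(x,u)(\sigma(x,u)-\sigma(y,u))^\top\big)
\]
at $(x_j,y_j)$, which is $o(1)$ uniformly in $u$. So is $L(x_j,u)-L(y_j,u)$. By \eqref{eq:max}, $\max_\X(w-v)\le C\epsilon$. Let $\epsilon\to0$. Uniqueness then follows from Theorem \ref{tm:existence}.
\end{proof}

\subsection{Examples}
\label{sub:examples}

The first two examples take place on convex polytopes, with $h\equiv1$. There, $N(x)$ is generated by the outer unit normals $n_i$ of the facets through $x$. We use the following observation.

\begin{remark}\label{rm:classical}
A $C^2$ function $w$ with $F^\beta\le0$ on $\X$, and with $\ip{n_i}{Dw}\le1$ on the $i$th facet for every $i$, is a subsolution. Indeed, at a local maximum $x\in\partial\X$ of $w-\varphi$, the vector $q=Dw-D\varphi$ lies in $N(x)$. Some facet normal at $x$ then has $\ip{n_i}q\ge0$, so $\ip{n_i}{D\varphi}\le1$. With the inequalities reversed, $w$ is a supersolution.
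\end{remark}

\subsubsection{Control Problems on a Square}
\label{ex:square}

Let $\X=[-1,1]^2$. By symmetry, it is enough to examine the vertex $(1,1)$ in the first two cases below.

If $\U=[0,1]$ and $\sigma=\operatorname{diag}(1,u)$, then $R=\{-e_1\}$ and $N^*=\R_+e_1$. The equation is fully nonlinear and degenerate, and the main result applies to all $\mu,L,h$ satisfying $\Hy1$--$\Hy3$. If instead $\sigma=\operatorname{diag}(1-u,u)$, then $R=\{-e_1,-e_2\}$ and $N^*=N$. By Theorem \ref{tm:polytope} below, comparison can now fail, although it holds for the linear equation given by each fixed $u$.

Finally take $\sigma=(1,1)^\top$, $\mu=0$, $L=0$ and $h\equiv1$. With $\kappa=\sqrt{2\beta}$, the function
\[
w(x):=\frac{\cosh\kappa x_1+\cosh\kappa x_2}{\kappa\sinh\kappa}
\]
is a viscosity solution, by Remark \ref{rm:classical}. A trajectory started on the diagonal $x_1=x_2$ stays there. It is pushed only at $\pm(1,1)$, with $n=\pm(1,1)/\sqrt2$, where $\ip n{Dw}=\sqrt2$. By \eqref{eq:dynkin}, $w=\sqrt2\,v^\beta>0$ on the diagonal. So the value function is not the unique viscosity solution.

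\subsubsection{An Exact Criterion on Polytopes}

\begin{theorem}\label{tm:polytope}
Let $\X$ be a convex polytope with nonempty interior, and let $\sigma=\sigma(u)$ be continuous and independent of $x$. Comparison holds for all $\beta>0$ and all $\mu,L,h$ satisfying $\Hy1$--$\Hy3$ if and only if $\dim N^*(x)\le1$ for every $x\in\partial\X$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{tm:comparison} and Remark \ref{rm:cases}. Conversely, suppose that $\dim N^*(0)\ge2$, and write $N,T,V,P,R$ for the objects at $0$. Choose $r_0>0$ such that $\X$ and $T$ coincide in $\{|x|<r_0\}$. We pick a unit vector $\bar n\in N$ that is not a facet normal, a constant drift $\mu$ and a closed set $S$, as follows.

\emph{Case A: $0\in R$.} There is $u_0$ with $P\sigma(u_0)=0$. Take any such $\bar n$, and set $\mu:=\bar n$ and $S:=\X\cap V^\perp$.

\emph{Case B: $0\notin R$.} We can take $\bar n\in-\cone R$. Otherwise the convex cone $N\cap(-\cone R)$ would lie in a finite union of extreme rays of $N$, hence in one of them, and $\dim N^*(0)\le1$. Thus $\bar n=-\sum_jc_j\theta_j$, with $c_j>0$ and unit vectors $\theta_j\in T\cap V$ such that $Pa(u_j)P=\alpha_j\theta_j\theta_j^\top$ for some $u_j\in\U$ and $\alpha_j>0$. Set $\mu:=0$ and $S:=\X\cap\bigcup_j(\R_+\theta_j+V^\perp)$.

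\emph{Step 1 (A subsolution).} Since $\ip{\bar n}{n_i}<1$ for all facets, there is $\delta>0$ such that $p:=(1+\delta)\bar n$ satisfies $\ip p{n_i}\le1$ for all $i$. Take
\[
w(x):=\ip px,\qquad L:=\beta w-\ip\mu p,\qquad h\equiv1.
\]
By Remark \ref{rm:classical}, $w$ is a subsolution. Let $\chi:=(1+|p|)\phi+C$, with $C$ so large that $\chi\ge\max(0,\cL^u\chi)$ on $\X\times\U$. For $\beta\ge1$, the same remark shows that $w+\chi$ is a supersolution.

\emph{Step 2 (Lowering the supersolution on $S$).} Choose $K$ with $Kr_0^4\ge1+\max_\X\chi$, and $C_1$ with $\frac12\Tr(a(u)D^2|x|^4)\le C_1|x|^2$ for all $u$. Then $g_0:=K(|x|^4+C_1^2\beta^{-2})$ satisfies $\frac12\Tr(a(u)D^2g_0)\le\beta g_0$. Define
\[
g:=g_0-\frac\delta\beta\quad\text{in Case A},\qquad
g:=g_0-\frac{\delta}{c\kappa}e^{-\kappa|Px|}\quad\text{in Case B},
\]
where $c:=\sum_jc_j$ and $\kappa:=(2\beta/\min_j\alpha_j)^{1/2}$. For all large $\beta$, we have $g(0)<0$, and $g\ge\chi$ on $\X\cap\{|x|\ge r_0\}$. Let
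\[
v:=w+\min(\chi,g)\ \text{ on }S,\qquad v:=w+\chi\ \text{ on }\X\setminus S.
\]
This function is lower semicontinuous, and $v(0)<w(0)$. It remains to show that it is a supersolution.

\emph{Step 3 (Verification).} Let $w+\varphi$ touch $v$ from below at $x$. If $v(x)=w(x)+\chi(x)$, it also touches $w+\chi$ from below, and Step 1 applies. Otherwise $x\in S$, $|x|<r_0$, and $g-\varphi$ has a local minimum on $S$ at $x$, equal to $0$. For this test function,
\[
F^\beta=\max_{u\in\U}(\beta g-\cL^u\varphi)(x).
\]
If $Px=0$, then $\bar n\in N(x)$, and the value of $\Gamma$ for this normal is $\delta+\ip{\bar n}{D\varphi(x)}$.

In Case A, the columns of $\sigma(u_0)$ are tangent to $S$, so $\frac12\Tr(a(u_0)D^2\varphi)\le\beta g_0$ at $x$. Hence $F^\beta\ge-\delta-\ip{\bar n}{D\varphi}=-\Gamma$, and one of the two alternatives holds.

In Case B, suppose first that $Px=0$. The derivative of $g$ at $x$ along each ray $x+\R_+\theta_j$ is $\delta/c$. Hence $\ip{\theta_j}{D\varphi}\le\delta/c$ for all $j$, and $\Gamma\ge0$. Suppose next that $Px$ is a positive multiple of $\theta_j$. Near $x$, the set $S$ contains the affine space $x+\R\theta_j+V^\perp$. The columns of $\sigma(u_j)$ are tangent to this space, and $|Pz|=\ip{\theta_j}z$ on it near $x$. Therefore
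\[
\tfrac12\Tr(a(u_j)D^2\varphi)\le\beta g_0-\frac{\alpha_j\kappa^2}2\,\frac\delta{c\kappa}e^{-\kappa|Px|}\le\beta g
\]
at $x$, and $F^\beta\ge0$.
\end{proof}

We do not claim necessity for curved edges or for state-dependent dispersion.

\subsubsection{First-Order Problems and the Limits of the Geometric Hypotheses}

When $\sigma=0$ and there is no control, $F^\beta=\beta r-\ip\mu q-L$. A $C^1$ function $w$ with $F^\beta\le0$ on $\X$ and $\Gamma\le0$ on $\cN$ is then a subsolution. Indeed, at a contact point, $Dw-D\varphi\in N(x)$ either vanishes or gives a normal for which the boundary alternative holds. The same is true for supersolutions.

First, on every domain with a corner, some condition on the data is needed.

\begin{proposition}
Under $\Hy0$, comparison holds for all $\beta>0$ and all data satisfying $\Hy1$--$\Hy3$ if and only if $\X$ has no corner.
\end{proposition}

\begin{proof}
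Without corners, $\Hy*$ is void. Suppose that $N(x_0)$ contains distinct unit vectors $n_1,n_2$. Take $\sigma=0$, $\mu=n_1+n_2$, $L=0$ and $h\equiv1$, so that $0<|\mu|<2$.

The function $w:=(2/\beta)\mathbf 1_{\{x_0\}}$ is a subsolution. Only $x_0$ needs checking. There, either $\ip{n_i}q\le1$ for some $i$, or $F^\beta=2-\ip\mu q<0$.

Let $v(x_0):=|\mu|/\beta$, and $v:=\phi+C$ elsewhere. For large $C$, this function is lower semicontinuous and is a supersolution away from $x_0$. At $x_0$, either $\ip{\mu/|\mu|}q\ge1$, or $F^\beta=|\mu|-\ip\mu q>0$. So $v$ is a supersolution, and $v(x_0)<w(x_0)$.
\end{proof}

Second, the divergence of the integral in $\Hy0$ is needed even when there are no corners and $h=0$.

\begin{proposition}
Let $\omega$ be continuous and concave, with $\omega(0)=0$, $\omega(r)\ge r$ and $\int_0^1dr/\omega(r)<\infty$. There is a compact $C^1$ domain in $\R^2$, satisfying \eqref{eq:osgood} with a multiple of $\omega$, on which for every $\beta>0$ comparison fails with $\sigma=0$, $h=0$, a constant drift and a smooth running cost.
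\end{proposition}

\begin{proof}
Take a domain whose unit normal has modulus of continuity $C\omega$ and which equals $\{x_2\ge-\int_0^{|x_1|}\omega\}$ near the origin. Let $\mu=(0,-1)$ and $L=K|x|^2$. Along the boundary arc $z(t):=(t,-\int_0^t\omega)$, $0\le t\le t_0$, we have
\[
\mu=s(t)z'(t)+\ip\mu n\,n,\qquad s:=\frac\omega{1+\omega^2},\qquad\ip\mu n>0.
\]
Let $\zeta\ge0$ be smooth, equal to $1$ near $0$ and to $0$ near $t_0$. Put $f(t):=\zeta(t)\exp(\beta\int_0^tdr/s(r))$. Define $w(z(t)):=f(t)$ on the arc, and $w:=0$ elsewhere.

The function $w$ is upper semicontinuous. Where $w=0$, an upper test function also touches the subsolution $0$. At the origin there is no upper test function, because $f'(0+)=+\infty$. At $z(t)$ with $0<t<t_0$, a test gradient $q$ satisfies $\ip q{z'}=f'$. If $\ip nq>0$, then $F^\beta\le\beta f-sf'-L$. The function $\beta f-sf'$ is bounded and vanishes near $t=0$, so $F^\beta\le0$ for large $K$. Thus $w$ is a subsolution.

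Let $v(0):=0$, and $v:=\max_\X L/\beta$ elsewhere. This constant is a supersolution. At the origin $n=\mu$, so $F^\beta=-\Gamma$ and one of the two is nonnegative. Hence $v$ is a supersolution, while $v(0)=0<1=w(0)$.
\end{proof}

\end{document}
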